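# A SHORT INDUCTION FOR LINEAR PROGRAMS IN THE GENERAL MIXED FORM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Fix a real matrix $(a_{ij})$, $0\le i\le m$, $0\le j\le n$, and a partition of $\{1,\dots,m+n\}$ into sets $K_0,K_1,K_2$, empty sets being allowed. The matrix imposes the following equations on vectors $X=(x_1,\dots,x_{m+n})$ and $Y=(y_1,\dots,y_{m+n})$, where $i$ runs from $1$ to $m$ and $j$ from $1$ to $n$:

$$\bar x=a_{00}+\sum_i x_i a_{i0},\qquad x_{m+j}=a_{0j}+\sum_i x_i a_{ij},\tag{1a}$$

$$\bar y=a_{00}-\sum_j a_{0j}y_{m+j},\qquad y_i=a_{i0}-\sum_j a_{ij}y_{m+j}.\tag{1b}$$

The partition imposes the *requirements* in the following table.

| $k\in K_0$ | $k\in K_1$ | $k\in K_2$ |
|---|---|---|
| $x_k\ge0$ | $x_k=0$ | $x_k$ free |
| $y_k\ge0$ | $y_k$ free | $y_k=0$ |

A vector is *feasible* if it satisfies its equations and its requirements.

*Problem I:* Minimize $\bar x$ over the feasible $X$.

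*Problem II:* Maximize $\bar y$ over the feasible $Y$.

The classical duality theorem for this pair [8] reads as follows. It will be proved here, not assumed.

THEOREM 1. *The following conditions are equivalent:*

(a) I *is feasible and $\bar x$ is bounded below on its feasible vectors;*

(b) II *is feasible and $\bar y$ is bounded above on its feasible vectors;*

(c) I *and* II *are both feasible.*

*When they hold, both optima are attained and $\min\bar x=\max\bar y$.*

The main theorem of Rockafellar [10], Theorem 2 below, says more. Under any of these conditions, the equations can be rearranged so that their constant terms are optimal solutions of both problems. His proof is a three-phase algorithm with an auxiliary column and a rule against cycling.

Other routes start from a feasible basis, as in Dantzig's induction [4], or perturb the constraints, as in Forsgren and Wright [5]. The shortest arguments known to me are the least-index criss-cross method [7, 13] and induction on deleted and contracted subproblems. For the latter see Bland [2] and especially Fukuda and Matsui [6], the closest earlier work. In their customary form, these arguments establish a three-way alternative: optimality, infeasibility of I, or infeasibility of II. This is because a subproblem of a solvable problem need not be solvable. Two tableaux are then compared, each of two possible kinds, and four combinations are excluded by orthogonality.

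This note shows that the alternative can be left out, and that Theorem 2 can serve as its own induction hypothesis. A sign constraint is either dropped or made an equation. One question decides which, and the chosen problem always inherits (a). Its final tableau then serves, unchanged, for the given problem. The proof uses no infeasibility certificates, ratio tests, perturbations or anticycling arguments, and no form of Farkas' lemma. It makes no assumption of rank or nondegeneracy.

The ingredients are old. The base of the induction is Phase 0 of [10]. Dropping or tightening one constraint is familiar from [6] and from Seidel's algorithm [11]. Arguments along a line segment occur in Loomis's inductive proof of the minimax theorem [9] (see also [12]) and in the proof of Farkas' lemma in [3]. What is offered here is the arrangement that keeps the induction among solvable problems.

The definitions are in §2, and the whole proof is in §3. Since [10] also provides a finite pivoting procedure for arbitrary data, §4 supplies one with the same guarantee, though with a different pivot rule. That section is not needed for Theorems 1 and 2.

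**2. Representations.** A *representation* $T$ consists of a partition of $\{1,\dots,m+n\}$ into $m$ *row indices* $r\in R$ and $n$ *column indices* $s\in S$, together with systems

$$\bar x=b_{00}+\sum_{r} x_r b_{r0},\qquad x_s=b_{0s}+\sum_{r} x_r b_{rs},\tag{2a}$$

$$\bar y=b_{00}-\sum_{s} b_{0s}y_s,\qquad y_r=b_{r0}-\sum_{s} b_{rs}y_s,\tag{2b}$$

equivalent to (1a) and (1b). These are Tucker's combinatorially equivalent tableaux, written $T(\pi)$ in [10]. The set $R$ determines the coefficients, so there are finitely many representations. They do not depend on $K_0,K_1,K_2$.

If $p=b_{rs}\ne0$ with $r\in R$ and $s\in S$, we can *pivot* on $(r,s)$: solve the equation of $x_s$ for $x_r$, solve that of $y_r$ for $y_s$, and substitute. This exchanges $r$ and $s$. Both systems receive the same new coefficients,

$$b'_{sr}=1/p,\quad b'_{sj}=b_{rj}/p,\quad b'_{ir}=-b_{is}/p,\quad b'_{ij}=b_{ij}-b_{is}b_{rj}/p,$$

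where $i\ne r$ and $j\ne s$ may also be $0$. The result is therefore again a representation.

The *basic vectors* $X(T)$ and $Y(T)$ are given by

$$x_r=0,\quad x_s=b_{0s},\qquad y_r=b_{r0},\quad y_s=0.$$

They satisfy (2) with $\bar x=\bar y=b_{00}$. The representation is *resolvent* if both are feasible. Explicitly, this means that $b_{r0}=0$ for $r\in K_2$, that $b_{0s}=0$ for $s\in K_1$, and that $b_{r0}\ge0$ and $b_{0s}\ge0$ for $r,s\in K_0$. These are conditions (5a) and (5b) of [10].

THEOREM 2. *If at least one of* (a), (b), (c) *holds, then* I *and* II *have a resolvent representation. One can be reached from* (1) *by pivoting.*

We need one standard identity. For any solutions of (1a) and (1b), substitution shows that

$$\bar x-\bar y=\sum_{h=1}^{m+n}x_hy_h,\tag{3}$$

because the terms $x_ia_{ij}y_{m+j}$ cancel. A product $x_hy_h$ is nonnegative whenever both factors meet their requirements. Hence $\bar x\ge\bar y$ for feasible vectors. It follows that (c) implies (a) and (b), and that the basic vectors of a resolvent representation are optimal. In particular, Theorem 2 implies Theorem 1.

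**3. Proof of Theorem 2.** We have seen that (c) implies (a). Condition (b) becomes (a) when II is written as the minimization of $-\bar y$. This exchanges $X$ with $Y$, rows with columns, and $K_1$ with $K_2$, and it preserves pivots and resolvent representations. So assume (a). We keep the matrix fixed and use induction on $|K_0|$.

*Suppose $K_0$ is empty.* Pivot as long as some $b_{rs}\ne0$ has $r\in K_2$ and $s\in K_1$. Each pivot lowers the number of column indices in $K_1$, so the process stops. For $s\in S\cap K_1$, the expression for $x_s$ now involves only variables $x_r$ with $r\in K_1$, and these are required to vanish. Since I is feasible, $b_{0s}=0$ for all such $s$. The variables $x_r$ with $r\in R\cap K_2$ can therefore be chosen arbitrarily without loss of feasibility. Since $\bar x$ is bounded below, $b_{r0}=0$ for all such $r$. The representation is resolvent.

*Suppose $k\in K_0$.* Moving $k$ to $K_2$ gives the *relaxed* problems, in which $x_k$ is free and $y_k=0$. Moving it to $K_1$ gives the *tightened* problems, in which $x_k=0$ and $y_k$ is free. It suffices to find a representation that is resolvent for the relaxed problems and has basic $x_k\ge0$, or one that is resolvent for the tightened problems and has basic $y_k\ge0$.

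Call $X^*$ a *rival* if it is feasible for the relaxed problem I, has $x_k^*<0$, and satisfies $\bar x^*\le\bar x$ for every $X$ feasible for the given problem I.

*If there is no rival, relax.* Every vector feasible for the relaxed problem either is feasible for I or has a larger value of $\bar x$ than some vector feasible for I. So the relaxed problem satisfies (a), and by induction it has a resolvent representation $T$. The vector $X(T)$ is optimal for the relaxed problem, so it would be a rival if it had $x_k<0$. Hence $x_k\ge0$.

*If there is a rival $X^*$, tighten.* The segment from $X^*$ to a feasible vector of I contains a point with $x_k=0$, so the tightened problem is feasible. Its feasible vectors are feasible for I, so it satisfies (a). By induction it has a resolvent representation, with basic vectors $X$ and $Y$. Since $X$ is feasible for I, we have $\bar x^*\le\bar x=\bar y$. Both $X^*$ and $Y$ meet the given requirements at every index other than $k$. Thus (3) yields

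$$0\ \ge\ \bar x^*-\bar y\ =\ \sum_h x_h^*y_h\ \ge\ x_k^*y_k .$$

As $x_k^*<0$, it follows that $y_k\ge0$. ∎

*Remark 1.* No limit or supremum has been taken, so the proof is valid over every ordered field.

*Remark 2.* Unwound, the induction distributes $K_0$ between $K_1$ and $K_2$ and then performs a single Gaussian elimination. It gives no test for the existence of a rival. An explicit pivot rule follows.

**4. Statement and justification of an algorithm.** The rule is the least-index criss-cross rule of Chang, Terlaky and Wang (see [7, 13]), applied directly to the mixed form. The use of the greatest index in a cycle goes back to Bland [1]. A homogenizing variable, as in [8], lets us replace the usual four cases by the addition of two vectors.

Multiply the constant term of every equation in (2) by a new variable $t$. The solutions $Z=(t,X,Y)$ form a linear space, the same for all representations. On this space the computation behind (3) gives

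$$\sum_h x_hy_h=t(\bar x-\bar y).\tag{4}$$

In a given representation the independent variables are $t$, the $x_r$ and the $y_s$. Define solutions by setting all of them to zero except one:

$$Z_0:\ t=1;\qquad Z_r:\ x_r=-b_{r0};\qquad Z_s:\ y_s=-b_{0s}.$$

Thus $Z_0$ consists of the basic vectors, $Z_r$ has $Y=0$, and $Z_s$ has $X=0$. The corresponding values of $\bar x-\bar y$ are $0$, $-b_{r0}^2$ and $-b_{0s}^2$. So all these solutions satisfy

$$t\ge0,\qquad \bar x\le\bar y,\qquad x_hy_h=0\ \text{ for every }h.\tag{5}$$

Say that $Z$ *fails at* $h$ if $x_h$ or $y_h$ violates its requirement.

*Step 1.* If $Z_0$ fails nowhere, stop: the representation is resolvent. Otherwise let $k$ be the least index at which it fails.

*Step 2.* If $Z_k$ fails nowhere, stop: II is infeasible if $k\in R$, and I is infeasible if $k\in S$. Otherwise let $l$ be the least index at which $Z_k$ fails. Exchange $k$ and $l$ by a pivot and return to Step 1.

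THEOREM 3. *For arbitrary data and any initial representation, these steps can be carried out and their conclusions are correct. No representation occurs twice, so the algorithm terminates.*

*Proof.* Suppose $k\in R$; the case $k\in S$ is symmetric. The failing component of $Z_0$ is $y_k=b_{k0}\ne0$. Either $k\in K_2$, or $k\in K_0$ and $b_{k0}<0$. In both cases the component $x_k=-b_{k0}$ of $Z_k$ meets its requirement. So $Z_k$ can fail only through a component $x_l=-b_{k0}b_{kl}$ with $l\in S$. Then $b_{kl}\ne0$, and the pivot is possible.

If $Z_k$ fails nowhere, multiply the equation of $y_k$ in (2b) by $-b_{k0}$. It becomes $\sum_h x_hy_h=-b_{k0}^2<0$, where the $x_h$ are the components of $Z_k$. No $Y$ meeting the requirements satisfies this, so II is infeasible.

At each pivot, then, the index leaving $R$ is the least failure of one of $Z_0,Z_k$, through a $y$-component. The index leaving $S$ is the least failure of the other, through an $x$-component.

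Suppose a representation recurs, and let $q$ be the greatest index exchanged between the two occurrences. It leaves $R$ at one pivot and leaves $S$ at another. These pivots provide solutions $Z$ and $Z'$ whose least failure is at $q$, through $y_q$ and $x'_q$ respectively. Both kinds of failure are possible only if $q\in K_0$. Hence $y_q<0$ and $x'_q<0$, and (5) gives $x_q=y'_q=0$. Consider the products in (4) for the solution $Z+Z'$.

- For $h<q$, the sum meets the requirements, so the product is nonnegative.
- For $h=q$, the product is $x'_qy_q>0$.
- For $h>q$, the index $h$ is not exchanged during the cycle. The same one of $x_h,y_h$ is therefore independent throughout, and it vanishes in both $Z$ and $Z'$. The product is zero.

The left side of (4) is thus positive. But $Z+Z'$ has $t\ge0$ and $\bar x\le\bar y$ by (5), a contradiction. ∎

**5. Example.** The induction of §3 can be followed on the example of [10]. Here $m=n=4$, $K_0=\{2,6,7,8\}$, $K_1=\{5\}$, $K_2=\{1,3,4\}$, and

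$$\begin{aligned}
\bar x&=x_4,\qquad x_5=1+x_1+x_2-x_3,\qquad x_6=-x_1-2x_2+x_3,\\
x_7&=-4+3x_1+7x_2-3x_3+x_4,\qquad x_8=-1+2x_1+4x_2-2x_3+x_4.
\end{aligned}$$

When $x_5=0$ we have $x_6=1-x_2$, $x_7=\bar x+4x_2-7$ and $x_8=\bar x+2x_2-3$. Take the indices of $K_0$ in turn, each in the problem left by the preceding choices.

| $k$ | Is there a rival? | Choice |
|---|---|---|
| 2 | No: $x_2<0$ forces $\bar x>7$, while $\bar x=3$ is attainable. | relax |
| 6 | Yes: $x_2=2$, $\bar x=-1$. | tighten |
| 7 | Yes: $x_2=1$, $\bar x=1$. | tighten |
| 8 | No: $x_8=2$ is now forced. | relax |

Now $K_1=\{5,6,7\}$. Pivots on $(1,5)$, $(2,6)$ and $(4,7)$ leave no column index in $K_1$. The basic vectors are

$$X=(-2,1,0,3,0,0,0,2),\qquad Y=(0,0,0,0,1,4,1,0).$$

They meet the original requirements, and $\bar x=\bar y=3$.
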